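# Shrinking Breathers of the Ricci–Bourguignon Flow: No Perelman-Type Entropy in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that Perelman's no-breather theorem fails for the Ricci–Bourguignon flow $\partial_t\mathbf g=-2(\mathrm{Ric}-\rho R\,\mathbf g)$ on closed manifolds of every large dimension $n$. The result covers all $\rho$ with $Cn^{-3/2}\le|\rho|\le 1/(2n)$. In particular it covers $\rho=1/(2n)$, the geometric part of the loss-coupled flow of Lei and Baehr. None of these flows has a Perelman-type entropy. The proof has three parts. First, a Hopf bifurcation in a tunable Einstein fiber turns suitable solitons into breathers. Second, we construct such solitons by gluing logarithmic Sobolev ground states on products of many spheres. Third, a double resonance supplies them near $\rho=1/(2n)$, where the gluing regime ends.

## I. Research Background

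### A. Geometric Flows for Learning

Lei and Baehr [1] propose to evolve the metric of a parameter space, in the presence of a loss $\mathscr L$, by

$$\partial_t\mathbf g=-2\,\mathrm{Ric}+\beta\,d\mathscr L\otimes d\mathscr L+\tfrac1n\big(R-\beta|\nabla\mathscr L|^2\big)\mathbf g .$$

Their program of convergence and surgery is modeled on Perelman's theory, which rests on a monotone entropy [2]. For constant loss, their equation is the case $\rho=1/(2n)$ of Bourguignon's family [3]

$$\partial_t\mathbf g=-2(\mathrm{Ric}-\rho R\,\mathbf g).\tag{1}$$

So the first question is whether (1) has such an entropy when $n$ is large, as it is for parameter spaces.

### B. Technical Challenges

A periodic orbit modulo scaling and diffeomorphisms excludes every candidate entropy at once. There are three obstacles to finding one.

1. **Homogeneous metrics do not help.** On them (1) is a rescaled Ricci flow.
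2. **Einstein metrics do not oscillate.** The linearization there has real spectrum.
3. **Our Einstein families close up only at rational fluxes.** Periodic orbits must therefore be produced on open sets of parameters.

## II. Literature Review

### A. Ricci–Bourguignon Dynamics

Short-time existence and uniqueness were proved in [4] for $\rho<1/(2(n-1))$, and in [5] at the endpoint. Monotonicity of certain eigenvalues, which are not scale invariant, is studied in [6]. Catino and Mazzieri [7] showed that gradient solitons with $\rho\neq0$ satisfy $dR\wedge df=0$. Our identity (12) is a non-gradient counterpart of their computation.

### B. Breathers

Perelman proved that compact Ricci breathers are solitons [2]. Noncompact counterexamples appear in [8], [9]. The closest work is [10], which finds compact homogeneous shrinking breathers of the generalized Ricci flow by bifurcation and also meets the problem of rational parameters. That flow carries an additional three-form. We know of no earlier compact breather of (1) that is not a soliton.

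We use the Einstein metrics of Wang and Ziller [11], whose unstable mode is discussed in [12]. Fibers of very large dimension already appear in [2, §6].

### C. Comparative Analysis

| Flow | Manifold | Breathers that are not solitons |
|---|---|---|
| Ricci [2] | closed | none |
| Ricci [8], [9] | noncompact | exist |
| Generalized Ricci [10] | closed, with a three-form | exist |
| Ricci–Bourguignon (this paper) | closed | exist |

## III. Research Motivation and Problem Formulation

Throughout, $A=1-2(n-1)\rho>0$ and $\Lambda=1-n\rho>0$. A metric is a *soliton* if $\mathrm{Ric}-\rho R\mathbf g+\frac12\mathcal L_X\mathbf g$ is a constant multiple of $\mathbf g$ for some vector field $X$. A solution of (1) is a *shrinking breather* if $\mathbf g(t_1)=a\,\Phi^*\mathbf g(0)$ for some $t_1>0$, $a<1$ and diffeomorphism $\Phi$. It is *nontrivial* if no time slice is a soliton.

**Problem 1 (Perelman-Type Entropy).** For $\rho\neq0$, find a real function of the metric that is invariant under scaling and diffeomorphisms, nondecreasing along (1), and constant only along solitons.

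**Theorem 1 (Compact Breathers).** *For every $b\ge1$ there is $C$ with the following property. If*

$$n\ge C,\qquad -b\le 2n\rho\le1,\qquad|\rho|\ge Cn^{-3/2},$$

*then (1) has a nontrivial shrinking breather on a closed simply connected $n$-manifold.*

*Proof.* Theorem 4 below covers $0.99\le2n\rho\le1$. For each $\theta_*\in[-b,0.99]$, Theorem 3 provides constants $d$ and $\eta$. Finitely many of the intervals $|\theta-\theta_*|<\eta/2$ cover $[-b,0.99]$. If $2n\rho$ lies in one of them and $C$ is large, then $k=n-d$ satisfies the hypotheses of Theorem 3. ∎

**Corollary 1 (No Entropy).** *For these $n$ and $\rho$, Problem 1 has no solution, with no regularity assumed of the function.*

*Proof.* An invariant nondecreasing function is constant along a breather. ∎

## IV. Innovations and Contributions

Einstein metrics, including those of $S^m$, are normalized by $\mathrm{Ric}=g$. Integrals over them use normalized volume.

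### A. Tunable Einstein Fibers

For $P\in(0,1)$ put $P_1=P$ and $P_2=1-P$. Take two 2-spheres with metrics $g_i$, curvatures $1+P_i$ and area forms $\omega_i$. Let $\vartheta$ be a connection form over their product with $d\vartheta=\sum\sqrt{2P_i}\,\omega_i$. By O'Neill's formulas, $\vartheta^2+g_1+g_2$ is Einstein.

Call $P$ *admissible* if the ratio of the two fluxes $4\pi\sqrt{2P_i}/(1+P_i)$ is rational. This ratio is strictly monotone in $P$, so admissible values are dense. For admissible $P$, choose the fiber length that makes the Euler class primitive. This gives a closed, simply connected, homogeneous 5-manifold $Y_P$ [11].

For every $P$, circle-invariant tensors and the natural operators on them still make sense on the bundle $T(S^2\times S^2)\oplus\mathbb R$. They depend analytically on $P$.

Multiply the three lengths by $e^{y_0},e^{y_1},e^{y_2}$. The scalar curvature becomes

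$$U_Y(y)=\sum_{i=1}^2\big(2(1+P_i)e^{-2y_i}-P_ie^{2y_0-4y_i}\big).$$

With respect to $|y|^2=y_0^2+2y_1^2+2y_2^2$,

$$\tfrac12\,\mathrm{Hess}\,U_Y(0)=\begin{pmatrix}-2&4P_1&4P_2\\2P_1&2P_2&0\\2P_2&0&2P_1\end{pmatrix}.$$

The eigenvalues are $2$, with eigenvector $\mathbf 1$, and $\sigma_\pm=-1\pm\sqrt{9-20P_1P_2}$, with unit eigenvectors $y_\pm$. The map $P\mapsto\sigma:=\sigma_+$ is a diffeomorphism from $(0,\frac12)$ onto $(1,2)$.

For $k\ge12$ and $j\in\{1,2\}$, let $N_j=Y_P^{\,j}\times S^{k-5j}$. Given $\Psi=(\Psi_+,\Psi_-,\Psi_0)$, deform each copy of $Y_P$ by

$$y=j^{-1/2}(\Psi_+y_++\Psi_-y_-)+\varsigma_j\Psi_0\mathbf 1,\qquad \varsigma_j^2=\frac1{5j}-\frac1k,$$

and rescale the sphere to keep the volume fixed. Call the result $g_\Psi$. The sum of the squares of its $k$ logarithmic length factors is $|\Psi|^2$. Its scalar curvature is

$$\begin{aligned}U={}&k+\sigma\Psi_+^2+\sigma_-\Psi_-^2+2\Psi_0^2+j^{-1/2}(\kappa_1\Psi_+^3+\kappa_2\Psi_+^2\Psi_-)\\&-2\sigma\varsigma_j\Psi_+^2\Psi_0+j^{-1}\kappa_3\Psi_+^4+\cdots\end{aligned}\tag{2}$$

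The $\kappa_i$ depend only on $P$ and are bounded. The omitted terms have weight at least $5$, where $\Psi_+$ has weight $1$ and $\Psi_-,\Psi_0$ have weight $2$.

### B. The Reduced Flow

Let $m\ge3$ and $\mu=m/(m-1)$. On $S^m\times S^m$ let $x_1,x_2\in[-1,1]$ be height functions and put $\psi=x_1+ix_2$. Then $\Delta\psi=-\mu\psi$.

**Definition 1 (Base).** A *base* is a closed simply connected Einstein manifold $(B,\bar g)=S^m\times S^m\times B'$, together with a compact group $G$ of isometries and an isometry $J$ of order four that normalizes $G$ and satisfies $\psi\circ J=i\psi$. We require, on $G$-invariant sections:

- **(B1)** $2$ is not an eigenvalue of the Lichnerowicz Laplacian $\Delta_L$ on symmetric 2-tensors, and hence not of $-\Delta$ on functions.
- **(B2)** The $\mu$-eigenspace of $-\Delta$ is spanned by $x_1,x_2$.

All fields on a base are taken to be $G$-invariant.

On $B\times N_j$, of dimension $n$, consider $\mathbf g=g+e^{2v}g_\Psi$, where $g,v,\Psi$ are fields on $B$. Let $W^r=g^{pq}(\Gamma^r_{pq}-\bar\Gamma^r_{pq})$ be the DeTurck field, and put

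$$Z=W-k\nabla v,\qquad\Box=\Delta_g+W=g^{pq}\bar\nabla_p\bar\nabla_q,\qquad\lambda=1+\rho(R-n).$$

We study

$$\partial_t\mathbf g=\mathcal F(\mathbf g):=-2\,\mathrm{Ric}+2\lambda\mathbf g+\mathcal L_Z\mathbf g .$$

To recover (1), remove $Z$ by diffeomorphisms, multiply by $e^{-2\Lambda t}$, and use the time $(1-e^{-2\Lambda t})/(2\Lambda)$. Equilibria become solitons, and periodic solutions become shrinking breathers. The warped product formulas give

$$\begin{aligned}
\partial_tg&=-2\,\mathrm{Ric}_g+\mathcal L_Wg+2k\,dv^2+2\,d\Psi^2+2\lambda g,\\
\partial_tv&=\Box v-k^{-1}e^{-2v}U+\lambda,\\
\partial_t\Psi&=\Box\Psi+\tfrac12e^{-2v}\nabla U(\Psi),\\
R&=R_g-2k\Delta_gv-k(k+1)|dv|^2-|d\Psi|^2+e^{-2v}U .
\end{aligned}\tag{3}$$

The principal symbol is a rank-one perturbation of $|\xi|^2\,\mathrm{Id}$, with eigenvalues $|\xi|^2$ and $A|\xi|^2$. So (3) is parabolic.

Equilibria $(g,v)$ with $\Psi=0$ do not depend on $P$ or $j$. At such an equilibrium, the linearization is the direct sum of an operator $\mathcal A$ acting on $(g,v)$ and the scalar operators $\Box+\tau e^{-2v}$ for $\tau=\sigma,\sigma_-,2$.

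Suppose $(g,v)$ is close to $(\bar g,0)$. On functions with $u\circ J=iu$, the operator $\Box+\sigma e^{-2v}$ then has a simple eigenvalue $z(\sigma)$ close to $\sigma-\mu$. Its eigenfunction $\psi_\sigma$ is close to $\psi$, and $z'$ is close to $1$. Let $\sigma_*$ be the zero of $\mathrm{Re}\,z$ near $\mu$.

### C. From Solitons to Breathers

**Theorem 2 (Breather Criterion).** *There is an absolute constant $m_0$ such that every base with $m\ge m_0$ has a $\delta>0$ with the following property. Let $k\ge12$, and let $(g,v)$ be a $J$-invariant equilibrium within $\delta$ of $(\bar g,0)$ in $C^{2,1/2}$. Assume:*

1. *$\mathcal A$ has no nonzero imaginary eigenvalue and no $J$-invariant kernel.*
2. *$\omega:=\mathrm{Im}\,z(\sigma_*)\neq0$.*

*Then $B\times N_j$ carries a nontrivial shrinking breather for some $j$ and some admissible $P$. The constant $\delta$ is independent of $k$ and $\rho$. It is locally uniform when $B'$ contains factors of type $Y$ with varying parameters.*

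*Proof.* Smallness will be used only for the scalar operators, which depend on $(g,v)$ but not otherwise on $k$ or $\rho$. This gives the claims about $\delta$.

*Step 1: Bifurcation.* We use the Hopf theorem in Lyapunov–Schmidt form [13], [14]. For a parabolic system with linearization $\mathcal B$, the operator $\omega\partial_s-\mathcal B$ is Fredholm of index zero between $2\pi$-periodic Hölder spaces. Suppose its kernel comes only from an algebraically simple pair $\pm i\omega$ that crosses the imaginary axis transversally. Then a smooth branch of periodic solutions bifurcates.

Apply this in the invariant subspace $J^*u(s)=u(s+\pi/2)$, where the time-independent Fourier mode is $J$-invariant. By assumption 1, $\mathcal A$ contributes no kernel. By (B1) and (B2), the only eigenvalues of the scalar operators on the imaginary axis are $\pm i\omega$. With $\zeta=\mathrm{Re}(e^{is}\psi_{\sigma_*})$, we obtain smooth periodic solutions with

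$$\Psi_+=\epsilon\zeta+O(\epsilon^2),\qquad\sigma=\sigma_*+\sigma^{(j)}\epsilon^2+O(\epsilon^4).$$

The other fields change by $O(\epsilon^2)$.

*Step 2: One of $\sigma^{(1)},\sigma^{(2)}$ is nonzero.* The $\epsilon^2$-corrections of $(g,v)$ are driven by $d\zeta^2$ and $\sigma_*\zeta^2$, so they do not depend on $j$. Put

$$\mathcal G_\tau=(\omega\partial_s-\Box-\tau e^{-2v})^{-1}e^{-2v},$$

acting on $J^2$-even functions. By (2), the $\epsilon^2$-corrections of $\Psi_+,\Psi_-,\Psi_0$ are

$$\tfrac32\kappa_1j^{-1/2}\mathcal G_{\sigma_*}\zeta^2,\qquad\tfrac12\kappa_2j^{-1/2}\mathcal G_{\sigma_-}\zeta^2,\qquad-\sigma_*\varsigma_j\mathcal G_2\zeta^2 .$$

So the cubic forcing in the $\Psi_+$ equation is $\mathcal N_0+j^{-1}\mathcal N_1$, where $\mathcal N_0$ is independent of $j$ and

$$\mathcal N_1=e^{-2v}\zeta\Big(\tfrac25\sigma_*^2\mathcal G_2+\tfrac92\kappa_1^2\mathcal G_{\sigma_*}+\tfrac12\kappa_2^2\mathcal G_{\sigma_-}+2\kappa_3\Big)\zeta^2 .$$

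The solvability condition expresses $\sigma^{(j)}$ as a linear functional of this forcing, and the functional is independent of $j$. Hence $\sigma^{(1)}-\sigma^{(2)}$ involves only $\mathcal N_1$.

As $\delta\to0$, this difference tends to $-\frac12\langle\zeta\mathcal N_1\rangle/\langle\zeta^2\rangle$. Here brackets are space-time averages, evaluated with

$$\zeta=x_1\cos s-x_2\sin s,\qquad\sigma_*=\mu,\qquad\mathcal G_\tau=(-\Delta-\tau)^{-1}.$$

Now $\zeta^2$ has components only at the eigenvalues $0$, $2+\frac2{m-1}$ and $2+\frac4{m-1}$. The moments $\int x_i^2=\frac1{m+1}$ and $\int x_i^4=\frac3{(m+1)(m+3)}$ give $\int\zeta^4\ge2(\int\zeta^2)^2$. So at least half of $\|\zeta^2\|^2$ lies at the last two eigenvalues, where $\mathcal G_2\ge(m-1)/4$. All other contributions are bounded by an absolute multiple of $\langle\zeta^4\rangle$. Therefore

$$\langle\zeta\mathcal N_1\rangle\ge\Big(\frac{m-1}{20}-C\Big)\langle\zeta^4\rangle>0\qquad(m\ge m_0).$$

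Fix $j$ with $\sigma^{(j)}\neq0$. Then $\sigma$ sweeps an interval along the branch, so $P$ is admissible for arbitrarily small $\epsilon>0$.

*Step 3: Nontriviality.* Suppose one slice is a soliton. By uniqueness [4] and periodicity, every slice is. So at each time $\partial_t\mathbf g=\mathrm{const}\cdot\mathbf g+\mathcal L_X\mathbf g$ for some $X$.

Average $X$ over the compact group of symmetries common to all $g_\Psi$. This group is transitive on $N_j$ and contains maps reversing each $\vartheta$, so it fixes no nonzero vector field on $N_j$. Thus $X$ becomes a field on $B$, and $\partial_t\Psi_+=X\Psi_+$. It follows that $\max_B\Psi_+$ is constant in time. But $\epsilon^{-1}\max_B\Psi_+$ is uniformly close to $|\cos s|+|\sin s|$, a contradiction. ∎

## V. Large-Fiber Analysis

As $k\to\infty$, equilibria of (3) will be governed by

$$\Delta\phi+c\,\phi\log\phi=0.\tag{4}$$

In this section $c>\mu$ is fixed. We solve (4) on products of copies of $S^m$, among positive *zonal* functions, meaning functions of the heights. A solution is *nondegenerate* if $\Delta+2\nabla\log\phi\cdot\nabla+c$ has no zonal kernel. A product of solutions on different factors is a solution.

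**Lemma 1 (Ground State).** *On $S^m$, equation (4) has a solution $\varphi(x)$ with $\varphi'>0$ on $[-1,1]$. The zonal spectral gap $\gamma$ of $\Delta+2\nabla\log\varphi\cdot\nabla$ satisfies $\gamma\ge2c-\mu>c$.*

The proof is in Appendix A. Write $\ell=\log\varphi=\ell_e+\ell_o$ for the decomposition into even and odd parts.

### A. Gluing Along a Binary Code

Fix a set of words $\mathcal C\subset\{\pm1\}^q$ and a product of spheres $B_0$, possibly a point. For each $w\in\mathcal C$, fix a nondegenerate solution $\phi^w$ on $B_0$. Add $q$ blocks of $L$ spheres, with heights $x_{i\alpha}$, and put

$$\phi_w=\phi^w\prod_{i,\alpha}\varphi(w_ix_{i\alpha}),\qquad F_0=\log\sum_w\phi_w,\qquad p_w=\phi_we^{-F_0},$$

$$\xi_i=L^{-1/2}\sum_\alpha x_{i\alpha},\qquad\varpi=(1+|\xi|^2)^{1/2}.$$

**Lemma 2 (Gluing).** *For large $L$, equation (4) has a nondegenerate solution $e^{F_0+E}$ with*

$$\|E\|_{L^4}=o(L^{-1/2}),\qquad\int\varpi|\nabla E|^2=o(1).$$

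*It is invariant under every signed permutation of the heights that permutes the $\phi_w$.*

*Proof.* The constants $C,\delta>0$ below are independent of $L$.

*Step 1: A system.* Put $\phi=\sum\phi_w(1+u_w)$. Let $H(u)=-\sum\tilde p_w\log\tilde p_w$, where $\tilde p_w=\phi_w(1+u_w)/\phi$. With $\mathcal D_w=\Delta+2\nabla\log\phi_w\cdot\nabla$, we have the identity

$$\Delta\phi+c\phi\log\phi=\sum_w\phi_w\Big[\mathcal D_wu_w+c(1+u_w)\big(\log(1+u_w)+H(u)\big)\Big].\tag{5}$$

We make every bracket vanish. For $|u|\le\frac12$, both $H$ and $\partial_uH$ are bounded by $C\mathcal O$, where

$$\mathcal O=\sum_{w'\neq w''}\sqrt{p_{w'}p_{w''}}.$$

*Step 2: The resolvent.* Fix $w$ and let $T_t=e^{t\mathcal D_w}$. This is the semigroup of independent diffusions on $B_0$ and on the new spheres. Let $\Pi$ average over the new spheres with respect to their invariant measures.

For $t\ge1$ and any starting point, the law of one height has $\chi^2$-distance at most $Ce^{-2\gamma t}$ from equilibrium. Since $1+\chi^2$ is multiplicative over products,

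$$\|T_t(1-\Pi)\|_{\infty\to\infty}\le\min\big(2,\,C\sqrt Le^{-\gamma t}\big).$$

On the range of $\Pi$, the operator $\mathcal D_w+c$ is a fixed invertible operator on $B_0$. On the kernel of $\Pi$, its inverse is $-\int_0^\infty e^{ct}T_t\,dt$. Thus $\mathcal R_w=(\mathcal D_w+c)^{-1}$ satisfies

$$\|\mathcal R_w\|_{\infty\to\infty}\le CL^{c/(2\gamma)},\qquad c/(2\gamma)<\tfrac12.\tag{6}$$

*Step 3: The overlap.* Let $\mathsf t_t$ be the one-sphere semigroup. The equilibrium mean of $\ell_o$ is positive, so we can fix $t_0\ge1$ with $\mathsf t_t\ell_o\ge\delta$ for all $t\ge t_0$.

On $[0,t_0]$ the maximum principle gives $(\mathsf t_t\ell_o)'\ge\delta$. Also $\mathsf t_t(1-x^2)\ge\delta t$, because the generator maps $1-x^2$ to a function that is at least $\delta-C(1-x^2)$. Hence, for $t\le t_0$,

$$\mathsf t_t\ell_o^2-(\mathsf t_t\ell_o)^2=2\int_0^t\mathsf t_s|\nabla\mathsf t_{t-s}\ell_o|^2ds\ge\delta t^2,$$

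$$\int\mathsf t_t\ell_o=2\int_0^t\!\!\int\nabla\ell\cdot\nabla\mathsf t_s\ell_o\,ds\ge\delta t .$$

We use two bounds on $\mathcal O$.

- We have $\sqrt{p_{w'}p_{w''}}\le\exp(-\frac12|\log(\phi_{w'}/\phi_{w''})|)$, and this logarithm contains a full block sum $\pm2\sum_\alpha\ell_o(x_{i\alpha})$. By the Berry–Esseen theorem, such a sum lies in any given unit interval with probability at most $C\,\mathrm{Var}^{-1/2}$.
- We have $\mathcal O\le C\sum_{w'\neq w}\min(1,\sqrt{\phi_{w'}/\phi_w})$. Up to a bounded term, $\log(\phi_w/\phi_{w'})$ is a sum of at least $L$ terms $2\ell_o(w_ix_{i\alpha})$. Hoeffding's inequality applies to it.

From a uniformly distributed start, the one-sphere variance is bounded below on $[0,t_0]$. Altogether,

$$T_t\mathcal O\le\frac C{1+t\sqrt L},\qquad\int T_t\mathcal O\le C\min\big(L^{-1/2},e^{-\delta Lt^2}\big)\qquad(t\le t_0),$$

while $T_t\mathcal O$ and $\Pi\mathcal O$ are at most $Ce^{-\delta L}$ for $t\ge t_0$.

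Put $\mathcal K=\int_0^{t_0}T_t\mathcal O\,dt$. Then $\|\mathcal K\|_\infty\le CL^{-1/2}\log L$ and $\|\mathcal K\|_1\le CL^{-1}\log L$. By interpolation, $\|\mathcal K\|_4=o(L^{-1/2})$.

Let $|f|\le\mathcal O$. The part of $\mathcal R_wf$ coming from $t\ge t_0$ is at most

$$C\int_{t_0}^\infty e^{ct}\min\big(e^{-\delta L},\sqrt Le^{-\gamma t}\big)dt,$$

which is exponentially small because $\gamma>c$. After decreasing $\delta$,

$$|\mathcal R_wf|\le C\mathcal K+Ce^{-\delta L}.\tag{7}$$

*Step 4: Fixed point.* The brackets in (5) vanish when

$$u_w=-c\,\mathcal R_w\big[(1+u_w)\log(1+u_w)-u_w+(1+u_w)H(u)\big].$$

By (6) and (7), the right side preserves the $C^0$-ball of radius $r=C_1L^{-1/2}\log L$ for a large constant $C_1$. Its Lipschitz constant there is $O(L^{c/(2\gamma)}r)=o(1)$. The fixed point is smooth by elliptic regularity and equivariant by uniqueness. It satisfies $|u_w|\le C\mathcal K+o(L^{-1/2})$, which gives the $L^4$ bound on $E$.

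The linearized system is surjective at the fixed point. Differentiating (5) shows that the linearization of (4) is surjective too. Being self-adjoint, it is injective.

*Step 5: Gradient bound.* We have $|\nabla F_0|\le C\sqrt L$, $|\nabla\varpi|\le C$, $\|E\|_\infty\to0$, and

$$\Delta E+2\nabla F_0\cdot\nabla E+|\nabla E|^2+cE+cH(0)=0 .$$

Multiplying by $\varpi E$ and integrating gives $\int\varpi|\nabla E|^2\le C\int\varpi(LE^2+|E|)=o(1)$. ∎

### B. Solutions with Handedness

For a function $F$ on a product of spheres with two distinguished factors, define

$$I(F)=\int x_1x_2\big(|\nabla_2F|^2-|\nabla_1F|^2\big).$$

**Lemma 3 (Handed Solution).** *Some product of copies of $S^m$ is a base and carries a nondegenerate solution $e^F$ of (4) that is invariant under $G$ and $J$ and has $I(F)\neq0$.*

*Proof. Step 1: The main term.* Apply Lemma 2 with $B_0$ a point and the five words

$$\mathcal C=\{(+,+,\pm),\ (+,-,\pm),\ (-,+,+)\}.$$

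Then $F_0=\sum\ell_e(x_{i\alpha})+\mathsf G(S)$, where $S_i=\sum_\alpha\ell_o(x_{i\alpha})$ and $\mathsf G(S)=\log\sum_we^{\langle w,S\rangle}$.

Distinguish one sphere in block 1 and one in block 2. Call their heights $x_1,x_2$ and put $s_i=\ell_o(x_i)$. Equation (4) for $\varphi$ gives

$$\Delta_iF_0+|\nabla_iF_0|^2=-c\,\big(\ell_e(x_i)+s_i\,\partial_i\mathsf G\big).$$

Also $\int x_1x_2(\Delta_2-\Delta_1)F_0=0$. Let $\bar{\mathsf G}(s_1,s_2)$ be the average of $\mathsf G(S)$ over all other spheres. Then

$$I(F_0)=-c\int x_1x_2\,(s_2\partial_2-s_1\partial_1)\bar{\mathsf G}.$$

The variable $\ell_o(x)$ is bounded and centered. Its density has bounded variation, so its characteristic function is $O(|t|^{-1})$. The local central limit theorem therefore holds with derivatives. Precisely, the density of $S/\sqrt L$, with the two distinguished terms omitted, tends to an isotropic Gaussian $\mathsf p$ in $L^1((1+|y|)dy)$, together with its derivatives of order at most five.

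In particular $D^5\bar{\mathsf G}=O(L^{-2})$. In the Taylor expansion of $\bar{\mathsf G}$, only monomials odd in both variables contribute to $I(F_0)$, and $s_1s_2$ is annihilated. Thus

$$L^{3/2}I(F_0)\longrightarrow-\frac c3\Big(\int x\ell_o\Big)\Big(\int x\ell_o^3\Big)\int_{\mathbb R^3}\mathsf m\;\partial_1\partial_2(\partial_2^2-\partial_1^2)\mathsf p\,dy,\tag{8}$$

where $\mathsf m(y)=\max_w\langle w,y\rangle$. With $y_3^-=\max(-y_3,0)$,

$$\mathsf m=y_1+y_2+|y_3|+2\max(0,\,-y_2,\,-y_1-y_3^-).$$

So $\partial_1\partial_2(\partial_1+\partial_2)\mathsf m=2\,\delta_0(y_1+y_3^-)\,\delta_0(y_2)$ as distributions. The last integral in (8) equals

$$2\int\partial_1\mathsf p(-y_3^-,0,y_3)\,dy_3>0 .$$

The other two integrals are positive because $\ell_o$ is odd and increasing. Hence the limit in (8) is nonzero.

*Step 2: The error.* By permutation symmetry within blocks, $L\,I(F)=\int\Theta(\nabla F,\nabla F)$ for both $F=F_0$ and $F=F_0+E$. Here

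$$\Theta=L^{-1/2}\sum_\alpha\big(\xi_1x_{2\alpha}\,\bar g_{2\alpha}-\xi_2x_{1\alpha}\,\bar g_{1\alpha}\big),$$

and $\bar g_{i\alpha}$ is the metric of one factor. The operator norm of $\Theta$ is at most $L^{-1/2}\varpi$, so $\int\Theta(\nabla E,\nabla E)=o(L^{-1/2})$.

The cross term is $-2\int E\,\mathrm{div}(\Theta\nabla F_0)$. On one sphere of block $i$,

$$\mathrm{div}(x\nabla F_0)=\mathrm{div}(x\nabla\ell_e)+\partial_i\mathsf G\,\mathrm{div}(x\nabla\ell_o)+\partial_i^2\mathsf G\;x|\nabla\ell_o|^2 .$$

The three one-sphere functions on the right are bounded and have mean zero. Their coefficients are bounded and common to the block. So $\|\mathrm{div}(\Theta\nabla F_0)\|_2\le C$, and the cross term is also $o(L^{-1/2})$.

By (8), $I(F_0+E)\neq0$ for large $L$. Fix such a solution $\phi^0$, and rename its manifold $B_0$.

*Step 3: Symmetrization.* Add four new blocks of equal size. Let $J$ act by $(p_1,p_2)\mapsto(-p_2,p_1)$ on the distinguished spheres and permute the new blocks cyclically. Let $\iota$ be the antipodal map on every sphere except the distinguished two.

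The eight translates of $\phi^0\prod\varphi(w_ix_{i\alpha})$, with $w=(+,-,-,-)$, under $\langle J,\iota\rangle$ have distinct words. Their $B_0$-factors $\phi^w$ all have the same value of $I$. Lemma 2 glues them to an invariant nondegenerate solution $e^F$.

Let the block size tend to infinity. By the central limit theorem, $p_w$ is asymptotic in $L^1$ to the indicator of the event that $w$ maximizes $\langle w,S\rangle$. This event is independent of the coordinates on $B_0$. For $i=1,2$ we have $\nabla_iF=\sum p_w\nabla_i\log\phi^w+o(1)$ in $L^2$. Hence $I(F)\to I(\log\phi^0)\neq0$.

Let $G$ be generated by $\iota$ and the groups $O(m)$ that fix the heights. Then (B2) holds, since $\iota$ reverses all heights except $x_1,x_2$.

For (B1), note that on functions and symmetric 2-tensors of $S^m$, the only eigenvalues of $\Delta_L$ not exceeding $2$ are $0$ and $\mu$. On one-forms all eigenvalues exceed $1$. Eigenvalues add on products, and $\mu<2<2\mu$. ∎

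### C. Passage to Finite Dimension

**Theorem 3 (Large Fibers).** *For every $\theta_*<1$ there are an integer $d$ and $\eta>0$ with the following property. If $|2k\rho-\theta_*|<\eta$ and $4k^3\rho^2>1/\eta$, then (1) has a nontrivial shrinking breather on a closed simply connected manifold of dimension $d+k$.*

*Proof.* Put $c=(2-\theta_*)/(1-\theta_*)>1$. Choose $m\ge m_0$ with $\mu<c$. Take $B$ and $F$ from Lemma 3, and let $d=\dim B$. Substitute

$$\theta=2k\rho,\qquad\varepsilon=\frac1{k\theta^2},\qquad v=\varepsilon\theta u,\qquad\tilde u=\frac{1-e^{-2\varepsilon\theta u}}{2\varepsilon\theta}.$$

For $\Psi=0$, system (3) becomes

$$\begin{aligned}
\partial_tg&=-2\,\mathrm{Ric}_g+\mathcal L_Wg+2g+2\varepsilon(du^2+\theta\Sigma g),\\
\partial_tu&=\Box u+2\tilde u+\Sigma,\\
\Sigma&=\tfrac12\theta^2(R_g-d)-\theta\Delta_gu-\tfrac12(1+\varepsilon\theta^2)|du|^2-\theta\tilde u .
\end{aligned}$$

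This system is smooth in $(\theta,\varepsilon)$ and uniformly parabolic near $(\theta_*,0)$, even when $\theta_*=0$.

At $(\theta_*,0)$ it has the equilibrium $g=\bar g$, $u=-2(1-\theta_*)F$. The linearization there is triangular, with diagonal entries

$$2-\Delta_L\qquad\text{and}\qquad(1-\theta_*)(\Delta+2\nabla F\cdot\nabla+c).$$

Both have real, nonzero spectrum. The implicit function theorem gives $J$-invariant equilibria for all nearby $(\theta,\varepsilon)$, and they satisfy assumption 1 of Theorem 2. Moreover $v=O(\varepsilon)$ and $g=\bar g+\varepsilon h+O(\varepsilon^2)$, where

$$(\Delta_L-2)h=2\,du^2+2\theta\Sigma\bar g$$

with the right side evaluated at $\varepsilon=0$.

The tensor

$$\mathsf T=\mathrm{Im}(\bar\psi\,\nabla^2\psi)=(\mu-1)\,x_1x_2(\bar g_1-\bar g_2)$$

is trace-free and satisfies $\Delta_L\mathsf T=2\mu\mathsf T$. Hence $\int\langle h,\mathsf T\rangle=-I(u)$. Since $\Box=\Delta-\varepsilon\langle h,\nabla^2\cdot\rangle+O(\varepsilon^2)$, first-order perturbation theory gives

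$$\mathrm{Im}\,z\int|\psi|^2=\varepsilon I(u)+O(\varepsilon^2).$$

This is nonzero for $\theta$ near $\theta_*$ and small $\varepsilon>0$. Theorem 2 applies. ∎

## VI. Resonance Design

At $2n\rho=1$ the limit equation of Section V is no longer elliptic. We instead tune the base so that two conformal modes are neutral.

**Theorem 4 (The Range Containing $\rho=1/(2n)$).** *For all large $n$ and all $\rho$ with $0.99\le2n\rho\le1$, equation (1) has a nontrivial shrinking breather on a closed simply connected $n$-manifold.*

*Proof.* Put $c=2\Lambda/A$. For $n\ge100$ we have $50\le c\le n$.

*Step 1: Choice of $m$.* Write $M=m-1$. The zonal eigenvalues of $S^m\times S^m$ are

$$\nu=l'+l''+(l'^2+l''^2)/M,\qquad l',l''\ge0.$$

Choose a prime $M\equiv3\pmod4$, between a large absolute constant and $n/4$, such that no $\nu$ equals $c$.

This is possible for large $n$. If $c\notin\mathbb Z$, at most one prime has $cM\in\mathbb Z$. If $c\in\mathbb Z$, then $\nu=c$ forces $M\mid l'^2+l''^2$. So $M$ divides $l'$ and $l''$, and hence $M\mid c$. This excludes at most $\log_2n$ primes, far fewer than are available.

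Let $J(p_1,p_2)=(-p_2,p_1)$. The eigenvalue $\mu_0=4+10/M$ occurs only for $\{l',l''\}=\{1,3\}$. Its eigenspace is spanned by one $J$-odd function and the $J$-invariant function

$$\chi=x_1^3x_2-x_1x_2^3 .$$

*Step 2: Choice of the base.* Let $B'$ be a product of four spaces of type $Y$, whose first 2-spheres have curvatures $K_1,\dots,K_4\in(1,2)$ and heights $z_1,\dots,z_4$. Then $k=n-2m-20\ge12$. Let $G$ consist of $O(m)\times O(m)$ and, on each $Y$, the symmetries described in Appendix B. Let $J$ act trivially on $B'$.

The invariant eigenfunctions on the $i$th factor are the even Legendre polynomials $\mathrm L_l(z_i)$, with eigenvalues $l(l+1)K_i$. In particular (B2) holds. For even $l\ge4$ put

$$a_1=\mathrm L_l(z_1)\mathrm L_2(z_2)\mathrm L_4(z_3),\qquad a_2=\chi\,\Omega,\qquad\Omega=\mathrm L_l(z_1)\mathrm L_2(z_2)\mathrm L_2(z_3)\mathrm L_2(z_4).$$

Their eigenvalues are

$$\nu_1=l(l+1)K_1+6K_2+20K_3,\qquad\nu_2=\mu_0+l(l+1)K_1+6(K_2+K_3+K_4).$$

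For $K_3\in(1,\frac87)$, the equation $\nu_1=\nu_2$ determines $K_4\in(1,2)$. Then $\nu_1$ takes every value in $(l(l+1)+26,\ 2l(l+1)+34)$, and these intervals cover $(46,\infty)$. So for some $l$, the equations $\nu_1=\nu_2=c$ define a nonempty open piece $\mathcal P$ of a 2-plane. No $K_i$ is constant on $\mathcal P$.

Suppose an eigenvalue $\nu+\sum e_iK_i$, with $e_i\in\{0,6,20,\dots\}$, equals $c$ on all of $\mathcal P$. Then

$$\nu+\textstyle\sum e_iK_i-c=(r-r')(\nu_1-c)+r'(\nu_2-c)$$

for some $r,r'$. Comparing coefficients gives

$$e_2=6r,\qquad e_4=6r',\qquad e_3=20r-14r'\ge0,\qquad\nu=r'\mu_0+(1-r)c\ge0 .$$

The two inequalities imply $r<2$, so $(r,r')$ is $(0,0)$, $(1,0)$ or $(1,1)$. Step 1 excludes the first case.

Thus, at a generic point $K^*\in\mathcal P$, the space $\mathcal E=\ker(\Delta+c)$ is spanned by $a_1$, $a_2$ and one $J$-odd function. By Appendix B, (B1) also holds at a generic $K^*$. Fix such a point. It need not be admissible.

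*Step 3: Bifurcating solitons.* Put $\tilde R=R-n$. The evolution equation of scalar curvature [4] gives, for every metric,

$$DR_{\mathbf g}[\mathcal F(\mathbf g)]=A\Delta R+ZR+2|\mathrm{Ric}^\circ|^2+Ac\,\tilde R\,(1+\tilde R/n).\tag{9}$$

At the Einstein point, $DR$ therefore intertwines $\mathcal A$ with $A(\Delta+c)$. On $\ker DR$ we have $\mathcal A=(2-\Delta_L,\ \Delta+2)$, which is injective by (B1). So $\mathcal A$ has real spectrum, and its generalized kernel injects into $\mathcal E$.

Conversely, for $a\in\mathcal E$, the conformal variation $2a\bar{\mathbf g}$ has $DR=\tau a$, where

$$\tau=2(n-1)c-2n=2(n-2)/A .$$

It lies in $\ker\mathcal A$ because $\rho\tau=c-2$. Thus zero is a semisimple eigenvalue of $\mathcal A$, with eigenspace identified with $\mathcal E$. The spectral projection is $\tau^{-1}\mathrm{pr}\circ DR$, where $\mathrm{pr}$ is the orthogonal projection onto $\mathcal E$.

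For $\mathbf g=e^{2\alpha a}\bar{\mathbf g}$ we have $\mathcal F(\mathbf g)=O(\alpha^2)$ and $Z=-(n-2)\alpha\nabla a+O(\alpha^2)$. Modulo the range of $\Delta+c$, the coefficient of $\alpha^2$ in (9) is

$$A\tau\big(2ca^2+(n-2)|\nabla a|^2\big)-(n-2)\tau|\nabla a|^2+2(n-2)^2\Big(|\nabla^2a|^2-\frac{c^2a^2}n\Big)+\frac{Ac\tau^2a^2}n .$$

Integration by parts and Bochner's formula give

$$\mathrm{pr}|\nabla a|^2=\tfrac c2\,\mathrm{pr}(a^2),\qquad\mathrm{pr}|\nabla^2a|^2=\tfrac c2\big(\tfrac c2-1\big)\mathrm{pr}(a^2).$$

So the projected quadratic term of $\mathcal F$ is $\kappa\,\mathrm{pr}(a^2)$, with

$$\kappa=\tfrac14Ac\,\big[8-(n-4)(c-2)\big]\neq0 .$$

Now take $K=K^*+\alpha\dot K$, and seek $J$-invariant equilibria whose first-order part is $2\alpha a\bar{\mathbf g}$, with $a=t_1a_1+t_2a_2$. After Lyapunov–Schmidt reduction and division by $\alpha^2$, the equation is

$$-A(\dot\nu_1t_1a_1+\dot\nu_2t_2a_2)+\kappa\,\mathrm{pr}(a^2)+O(\alpha)=0.\tag{10}$$

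The numbers $\dot\nu_i=d\nu_i(\dot K)$ can be prescribed freely. Given any $t_1,t_2\neq0$, choose them so that (10) holds at $\alpha=0$.

By parity, $\int a_2^3=\int a_1^2a_2=0$. Also $\int a_1a_2^2>0$, because the integral of three even Legendre polynomials is positive when their degrees satisfy the triangle inequalities. The Jacobian of (10) is therefore symmetric, with zero $a_2a_2$ entry and nonzero off-diagonal entry. Its determinant is negative.

We obtain equilibria for all small $\alpha>0$ and all $\dot K$ in an open set. The corresponding values of $K$ fill open sets, so they include admissible points with $\alpha$ arbitrarily small.

At these equilibria $\mathcal A$ has exactly three eigenvalues near the imaginary axis. The two $J$-invariant ones are asymptotic to $\alpha$ times the eigenvalues of the Jacobian, so they are real, nonzero and of opposite signs. The $J$-odd one is simple in its symmetry class, so it is real. Assumption 1 of Theorem 2 holds.

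*Step 4: The rotational part of the soliton field.* On $B\times S^k$, the equilibrium satisfies $\mathrm{Ric}+\frac12\mathcal L_X\mathbf g=\lambda\mathbf g$ with $X=-Z$. On functions of $B$ we have $\Box=\Delta_{\mathbf g}-X$.

Let $e^{-f}d\mathrm{vol}_{\mathbf g}$ be an invariant measure of $\Box$, with $f$ of mean zero. Then $X=\nabla f+Q$, where $\mathrm{div}_fQ:=e^f\mathrm{div}(e^{-f}Q)=0$. Since $X$ is a gradient to first order,

$$f=(n-2)\alpha a+O(\alpha^2),\qquad Q=O(\alpha^2),\qquad A\tilde R=2f+O(\alpha^2).\tag{11}$$

The trace of the soliton equation is $\Delta f=-\Lambda\tilde R-Qf$. Combine it with the weighted Bianchi identity

$$2\,\mathrm{div}_f(\mathrm{Ric}+\nabla^2f)=d(R+2\Delta f-|\nabla f|^2)$$

to obtain

$$\mathrm{div}_f\mathcal L_Q\mathbf g=d\big(A\tilde R+|\nabla f|^2+2Qf-2f\big)-2\rho\tilde R\,df.\tag{12}$$

By (11), the right side is exact up to $O(\alpha^3)$. Pairing with the $\alpha^2$-coefficient of $Q$, which is divergence-free, shows that this coefficient is a Killing field. There are no nonzero invariant Killing fields (Appendix B). So $Q=O(\alpha^3)$, and (12) yields

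$$A\tilde R=2f+\frac{2\rho}Af^2-|\nabla f|^2+\mathrm{const}+O(\alpha^3).\tag{13}$$

Let $V=\mathrm{Im}(\bar\psi\nabla\psi)=x_1\nabla x_2-x_2\nabla x_1$. At $\alpha=0$ it is divergence-free with Hodge eigenvalue $2\mu$, so $\mathrm{div}\,\mathcal L_V\bar{\mathbf g}=(2-2\mu)V$.

Pair (12) with the $\mathrm{div}_f$-free projection of $V$, which equals $V+O(\alpha)$. Exact forms drop out, and so do the functions of $f$ in (13). This leaves

$$(2-2\mu)\int\langle Q,V\rangle=\frac{2\rho}A\int|\nabla f|^2\,Vf+O(\alpha^4).$$

The skew-adjoint part of $\Box+\sigma e^{-2v}$ with respect to the invariant measure is $-Q$. Therefore

$$\mathrm{Im}\,z\int|\psi|^2=\frac{\rho(n-2)^3\alpha^3}{A(\mu-1)}\int|\nabla a|^2\,Va+O(\alpha^4).\tag{14}$$

*Step 5: Nonvanishing.* The last integral is a cubic form in $(t_1,t_2)$. Since $\int\chi^2V\chi=0$, its $t_2^3$-coefficient is $\int\Omega^3\cdot\int|\nabla\chi|^2V\chi$. The first factor is positive. The second is

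$$\int|\nabla\chi|^2V\chi=\tfrac12\int\chi^2(\Delta+\mu_0)V\chi .$$

Rescale to unit spheres, where $\mu_0$ becomes $4m+6$, and write $x,y$ for $x_1,x_2$. Direct computation gives

$$V\chi=x^4+y^4-6x^2y^2+2x^2y^2(x^2+y^2),$$

$$(\Delta+4m+6)V\chi=-2(x^4+y^4)+36x^2y^2-4(m+4)x^2y^2(x^2+y^2).$$

As $m\to\infty$, the moments of $\sqrt m\,(x,y)$ tend to those of a standard Gaussian. The Gaussian means of $\chi^2x^4$, $\chi^2x^2y^2$ and $\chi^2x^4y^2$ are $540$, $180$ and $1260$. Hence

$$m^6\int|\nabla\chi|^2V\chi\longrightarrow\tfrac12(-2160+6480-10080)=-2880 .$$

So the cubic form is not identically zero once $m$ exceeds an absolute constant. Choose $t_1,t_2\neq0$ in Step 3 at which it does not vanish. By (14), assumption 2 of Theorem 2 holds for small $\alpha$. That theorem, applied at an admissible $K$, completes the proof. ∎

## VII. Conclusion and Future Work

In high dimensions, a scalar curvature term of either sign destroys Perelman's no-breather theorem, already when $|\rho|$ is a large multiple of $n^{-3/2}$. The flow of [1] with constant loss is among the affected equations. A general convergence or surgery theory for it cannot rest on an entropy as in Problem 1.

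Three questions are not settled here:

1. **Low dimensions and very small $\rho$.** Our constant $C$ is not explicit, and the range $0<|\rho|<Cn^{-3/2}$ is not covered.
2. **Stability.** Our breathers have unstable directions, such as $\Psi_0$. We do not know whether attracting breathers exist.
3. **Nonconstant losses.** We do not know whether breathers persist when $\beta\,d\mathscr L\neq0$.

## Appendix A. Proof of Lemma 1

Minimize $\int(|\nabla\varphi|^2-\frac c2\varphi^2\log\varphi^2)$ subject to $\int\varphi^2=1$. A smooth positive minimizer exists [15], and a constant multiple of it solves (4). It is not constant, because $c>\mu$ makes the second variation at constants indefinite. By spherical rearrangement we may take it to be a nondecreasing function of $x$.

Work on the unit sphere, and put $\hat c=(m-1)c>m$. Differentiating (4) gives

$$\big((1-x^2)^{m/2+1}\varphi''\big)'=-(1-x^2)^{m/2}(\hat c\,\ell+\hat c-m)\varphi'.\tag{15}$$

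This is a linear elliptic equation for $\varphi'$, viewed as a zonal function on $S^{m+2}$. By the strong maximum principle, $\varphi'>0$ on $[-1,1]$.

*Convexity.* The function $(1-x^2)^{m/2+1}\varphi''$ vanishes at both endpoints. Since $\ell$ is increasing, its derivative (15) changes sign once, from positive to negative. So $\varphi''\ge0$. With $w=\ell'>0$, this says $w'+w^2\ge0$.

*Log-concavity.* Define

$$\mathcal Dy=(1-x^2)^{-m/2}\varphi^{-2}\big((1-x^2)^{m/2+1}\varphi^2y'\big)'.$$

Then $\mathcal Dw=hw$, where $h=2xw+m-\hat c$. The function $\Xi=(1-x^2)^{m/2+1}\varphi^2w'$ vanishes at $\pm1$, and $\Xi'$ has the sign of $h$. Hence $\Xi<0$ on $(-1,0]$.

Suppose $\Xi$ has a first zero $x_0\in(0,1)$. Then $h(x_0)\ge0$. Also $h'=2w+2xw'>0$ wherever $x>0$ and $\Xi\ge0$. So $h$ and $\Xi$ both increase strictly on $(x_0,1)$, contradicting $\Xi(1)=0$. Thus $w'\le0$.

*The gap.* Let $y$ be the derivative of a first nonconstant zonal eigenfunction of the drift Laplacian. It solves $\mathcal Hy=(m-1)\gamma\,y$, where

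$$\mathcal H=-\mathcal D+m+4xw-2(1-x^2)w' .$$

The positive function $w^2$ satisfies

$$\frac{\mathcal H(w^2)}{w^2}=2\hat c-m-2(1-x^2)\frac{w'(w'+w^2)}{w^2}\ge2\hat c-m .$$

Pairing with the positive first eigenfunction of $\mathcal H$ shows that every eigenvalue of $\mathcal H$ is at least $2\hat c-m$. Hence $\gamma\ge2c-\mu$. ∎

## Appendix B. Spectrum of the Base in Section VI

On $Y_P$ we impose invariance under the circle action and under the lifts of three groups:

- the subgroup $O(2)\subset SO(3)$ preserving the axis of the first 2-sphere;
- all rotations of the second 2-sphere;
- the simultaneous antipodal map, which reverses $\vartheta$.

Invariant functions are the even functions of the height $z$. Invariant vector fields are gradients of such functions, so none is a nonzero Killing field. The same holds for $O(m)$-invariant fields on $S^m$. Killing fields split on compact products, so $B$ has no nonzero invariant Killing field.

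**Lemma 4 (Generic Rigidity).** *On symmetric 2-tensors of $Y_P$ we have $\Delta_L>-4$. A given nonzero number $\nu\le2$ is an eigenvalue on invariant tensors for at most countably many $P$.*

*Proof.* By O'Neill's formulas, the nonzero curvature components in an adapted orthonormal frame are the following.

- The two horizontal planes have curvatures $1-P_i/2$.
- The four vertical planes have curvatures $P_i/2$, each occurring twice.
- The mixed components satisfy $|R_{1234}|=2|R_{1324}|=2|R_{1423}|=\sqrt{P_1P_2}$.

Thus $|\mathrm{Rm}|^2=7+6P_1P_2<9$, and $\Delta_L\ge2-2|\mathrm{Rm}|>-4$.

Decompose the invariant tensors by their spin $l$ under rotations of the first sphere. Only even $l$ occur, and each block is finite-dimensional. For $l=0$ the eigenvalues are $0$ and the nonconstant analytic functions $2-\sigma_\pm$.

For $l\ge2$, the determinant of $\Delta_L-\nu$ on the block is analytic in $\sqrt P\in[0,1)$. At $P=0$ the geometry is locally $S^2\times S^3$, and there $\Delta_L\ge l(l+1)\ge6$ on the block. So the determinant is not identically zero. ∎

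We now verify (B1). Eigenvalues of $\Delta_L$ add over the factors of $B$, so there are three cases.

- Tensors with one index in each of two factors have eigenvalue greater than $2$, by Bochner's formula for one-forms.
- Tensors with both indices in one $S^m$ have eigenvalue $0$, $\mu$, or greater than $2$.
- Suppose both indices lie in one factor $Y$. Nonconstant invariant functions on the other $Y$-factors have eigenvalue greater than $6$, so by Lemma 4 they cannot occur in an eigentensor with eigenvalue $2$. Hence $Y$ would have the eigenvalue $2-\nu$ for some zonal eigenvalue $\nu$ of $S^m\times S^m$.

In the last case $2-\nu\neq0$, so Lemma 4 excludes only countably many values of each $K_i$. No $K_i$ is constant on $\mathcal P$, so (B1) holds at almost every point of $\mathcal P$.
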